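\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lema}{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\thelema}{A\arabic{lema}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Haus}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{\bf On the nearest neighbor classification of tame spectra: universal consistency with the visual distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The visual distance $\Haus$ between two non-negative upper semicontinuous functions is the Hausdorff distance between their hypographs. We prove that the $k$-NN classifier based on $\Haus$, with $k\to\infty$ and $k/n\to0$, is consistent for every distribution concentrated on countably many tame (o-minimal) families of functions. This covers splines with free knots, finite sums of Gaussian or Lorentzian peaks, cusps and jumps, with no assumption on the regression function. The $L^q$ distances, $1<q<\infty$, and the supremum distance do not have this property. Each fails on a two-parameter semialgebraic family, where the Bayes error can be zero while the $k$-NN error is close to one along a subsequence. On the geometric side, we prove a Besicovitch differentiation theorem for every definable metric in which each definable curve has a Lipschitz subarc, and we show that Hausdorff distances on tame families are of this type. For separable semialgebraic or globally subanalytic metrics, the condition on curves is necessary and sufficient for universal consistency once a real covariate is added with the sum metric. We also obtain the minimax rate on bounded tame families under a H\"older condition.
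\end{abstract}

\noindent{\it Key words}: Supervised classification, functional data analysis, Hausdorff metric, Besicovitch condition, o-minimal structures.

\section{Introduction: which functional distances are safe for nearest neighbors?}

In a Euclidean space the $k$-nearest neighbor ($k$-NN) classifier is universally consistent: its error tends to the Bayes error whatever the distribution of the data \citep{sto77}. When the data are functions this guarantee may be lost, and whether it survives depends on the distance. The usual choices are the $L^q[0,1]$ distances $d_q$, above all $d_2$, and the supremum distance $d_\infty$.

\citet{ccf14} proposed a different distance for curves with sharp peaks, such as mass spectra. Let $\cE$ be the set of non-negative upper semicontinuous functions on $[0,1]$, which we will call spectra. Each $f\in\cE$ has a compact hypograph $H_f=\{(t,y):t\in[0,1],\ 0\le y\le f(t)\}$, and the \emph{visual distance} is
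\[
\Haus(f,g)=d_H(H_f,H_g),
\]
where $d_H$ is the Hausdorff distance. Those authors showed that $(\cE,\Haus)$ is complete, separable and locally compact, and compared $\Haus$ with $d_2$ and $d_\infty$ in experiments. They also proved that the $k$-NN rule is consistent for a dense set of distributions, with continuous regression functions.

Continuity of the regression function gives consistency in any separable metric space, so that result does not tell the three distances apart. Two questions remain. Can the continuity assumption be removed? And does $\Haus$ have a statistical guarantee that the classical distances lack?

\subsection{Our results: their practical meaning}

On the whole of $\cE$ the answer to the first question is negative. However, the spectra that one can write down or record have a finite description. We show that for these both answers are positive.

Let $\cT_{\exp}$ be the set of all spectra definable in the real exponential field (see Section \ref{tame}). It contains every spectrum given by a finite formula involving real constants, arithmetic operations, exponentials, logarithms and finitely many cases. The number of peaks, their positions, widths and heights, and the length of the formula may all be random and unbounded. Our main conclusions are as follows.

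\begin{itemize}
\item[(i)] With $\Haus$, the $k$-NN rule is consistent for every distribution on $\cT_{\exp}\times\{0,1\}$. For an arbitrary distribution on $\cE\times\{0,1\}$, its excess risk is asymptotically at most the probability that the spectrum lies outside $\cT_{\exp}$ (Theorem \ref{cons}).
\item[(ii)] With $d_q$, $1<q\le\infty$, the rule is not universally consistent on $\cT_{\exp}$. For $q<\infty$ it fails on a single edge of unknown position and width. For $q=\infty$ it fails on a single sharp peak of unknown position and height (Theorem \ref{fail}).
\item[(iii)] Statement (i) comes from a general criterion for definable metrics: every definable curve should be Lipschitz on some subinterval (Theorem \ref{diff}). For separable semialgebraic or globally subanalytic metrics, this criterion exactly characterizes universal consistency after adding one real covariate with the sum metric (Theorem \ref{iff}).
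\end{itemize}

The reason for the contrast is geometric. Shifting a cusp or a jump by $s$ moves it a distance of order $s^\beta$, $\beta<1$, in a classical metric. This allows one function to be the nearest neighbor of arbitrarily many others. In the Hausdorff metric a tame family has no such directions.

Section \ref{geom} introduces tame families and states the geometric results. Section \ref{class} applies them to classification. Section \ref{compare} contains the counterexamples and the converse, and Section \ref{conclu} some final remarks. All proofs are in the Appendix.

\section{The visual distance on tame families}\label{geom}

Throughout, $|\cdot|$ is the Euclidean norm, and $B(x,r)$ and $\mathring B(x,r)$ are the closed and open balls.

\subsection{Tame families}\label{tame}

An \emph{o-minimal structure} on the real field is a collection of subsets of the spaces $\R^n$, called \emph{definable} sets. It contains the semialgebraic sets, it is closed under Boolean operations, products and projections, and its members in $\R$ are finite unions of points and intervals. A map is definable if its graph is. Anything obtained from definable objects by a first-order formula, such as a supremum or a derivative, is again definable. See \citet{vdd98} and \citet{vdm96}.

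The semialgebraic sets form such a structure, and so do the globally subanalytic sets. Another is the real exponential field $\R_{\exp}$, the smallest structure containing the graph of $\exp$ \citep{wil96}.

A family $\{A_\theta:\theta\in\Theta\}$ of non-empty compact subsets of $\R^m$ is \emph{tame} if $\{(\theta,x):\theta\in\Theta,\ x\in A_\theta\}$ is definable in some o-minimal structure. A family $\{f_\theta\}\subset\cE$ is tame if $(\theta,t)\mapsto f_\theta(t)$ is definable. Its hypographs then form a tame family in $\R^2$. No continuity in $\theta$ is required.

More generally, a \emph{tame model} in a metric space $(M,d)$ is a subset $\{x_\theta:\theta\in\Theta\}$ such that $\Theta$ and $(\theta,\theta')\mapsto d(x_\theta,x_{\theta'})$ are definable. Tame families are tame models for $d_H$ or $\Haus$. By passing to a definable set of representatives, we always take the parametrization to be one-to-one. The \emph{dimension} of the model is then that of $\Theta$. We call the model \emph{rectifiable} if, for every definable $\gamma:(0,1)\to\Theta$, the map $t\mapsto x_{\gamma(t)}$ is Lipschitz on some non-degenerate subinterval.

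\begin{remark}\label{texp}\rm
The set $\cT_{\exp}$ is a countable union of tame families. Indeed, there are countably many formulas $\varphi(t,y,\theta)$ in the language of $\R_{\exp}$. For each one, the set of $\theta$ for which it defines the graph of an element of $\cE$ is definable.

Linear or spline interpolation of finitely many readings gives a definable function, whatever the grid and whatever the noise in the readings. So do thresholding, division by the maximum, and Nadaraya--Watson smoothing of the readings with a Gaussian or piecewise polynomial kernel. Hence spectra obtained by these usual pre-processing steps belong to $\cT_{\exp}$.
\end{remark}

\subsection{Landmarks}

Our first result says that the Hausdorff distance in a $p$-dimensional tame family is controlled, piecewise, by $p$ numbers read off each set. For spectra these numbers are positions or heights of points of the hypograph.

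\begin{thm}\label{land}
Let $\{A_\theta:\theta\in\Theta\}$ be a tame family of compact subsets of $\R^m$, of dimension $p\ge1$. There is a finite partition of $\Theta$ into definable pieces with the following property. On each piece there is a definable map $\lambda=(\lambda_1,\dots,\lambda_p)$, where each $\lambda_j(\theta)$ is a coordinate of some point of $A_\theta$, such that
\[
d_H(A_\theta,A_{\theta'})\le C\,|\lambda(\theta)-\lambda(\theta')|
\]
for all $\theta,\theta'$ in the piece. The constant $C$ depends only on $p$ and $m$.

In particular the family is rectifiable. If all the $A_\theta$ lie in a fixed bounded set, the family can be covered by $O(\eps^{-p})$ balls of radius $\eps$ as $\eps\to0$.
\end{thm}

\subsection{A differentiation theorem}

\begin{thm}\label{diff}
Let $(M,d)$ be a separable metric space and let $T\subset M$ be a countable union of rectifiable tame models. Then $T$ is $\sigma$-compact. For every Borel probability $\mu$ on $M$ and every $h\in L^1(\mu)$,
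\begin{equation}\label{bes}
\lim_{\delta\downarrow0}\frac1{\mu(B(x,\delta))}\int_{B(x,\delta)}|h(y)-h(x)|\,d\mu(y)=0
\quad\text{for $\mu$-almost every }x\in T.
\end{equation}
\end{thm}

Some comments on this result are in order.

\begin{itemize}
\item[(i)] Nothing is assumed about $M\setminus T$, which may carry most of the mass. This is what allows us to combine infinitely many models, even from different o-minimal structures.

\item[(ii)] The key notion in the proof is that of a \emph{star}: a finite list of points $x_1,\dots,x_N$ (the leaves) and a point $z$ (the hub) such that
\[
d(x_i,z)<d(x_i,x_j)\qquad\text{whenever }i\ne j .
\]
We cover $T$ by countably many compact sets. For each of them we bound the size of the stars with leaves in that set and hub anywhere in $M$. Thus $T$ is $\sigma$-finite dimensional in $M$ in the sense of Nagata and Preiss.

\item[(iii)] Comparing $d$ with a Euclidean metric is not enough for this, since bounds on stars are not preserved by bi-Lipschitz changes of metric; see \citet{ldr19}. What o-minimality adds is that the distance to a point decreases at a definite rate as one moves straight towards it (Lemma \ref{chart}).
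\end{itemize}

\subsection{Some related literature}

\citet{pre83} characterized the complete separable spaces in which differentiation holds for all measures; full proofs of sufficiency are in \citet{aq06}. The link with the $k$-NN rule is due to \citet{cg06}; see also \citet{ckp20}. \citet{pes25} proved that, for complete separable spaces, universal consistency is equivalent to $\sigma$-finite Nagata dimension. He also explains why the almost everywhere form (\ref{bes}) of the Besicovitch condition is the one that is needed.

These results leave open which concrete spaces qualify. Having finitely many parameters does not suffice: the Heisenberg group with the Kor\'anyi metric is a semialgebraic counterexample \citep{pes25}. Individual spaces of finite objects have been studied one at a time, for instance point patterns \citep{cflm15}, finitely supported measures \citep{pon23} and networks \citep{hfm26}. We are not aware of an earlier consistency result for general definable families, or of one separating $\Haus$ from the classical distances.

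The topology and the Hausdorff dimension of definable metric spaces are studied by \citet{wal15} and \citet{mw15}. The length argument in Step 2 of the proof of Theorem \ref{land} goes back to \citet{kur98}. The rectifiability of one-parameter tame families of sets is essentially contained in \citet{dd17}.

We use several other known devices. Counting directions, as in Lemma \ref{stars}, is the idea behind Stone's lemma and the directionally limited metrics of \citet[2.8.9]{fed69}. The passage from bounded stars to a maximal inequality is known; see \citet{aq06} and \citet{ald21}. Placing atoms at hubs, as in Lemma \ref{baire}, is the idea of \citet{pre79}, developed by \citet{pes25}. The failure of the Besicovitch covering property for $|x|^\beta+|y|$, $\beta<1$, appears in \citet{ldr19}; Lemma \ref{snow} is a version that needs no homogeneity.

\section{Applications to classification}\label{class}

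\noindent{\it The setting}

\smallskip
Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be iid in $M\times\{0,1\}$, where $M$ is a separable metric space. Write $\mu$ for the law of $X$, $\eta(x)=\Prob(Y=1|X=x)$, and $L^*$ for the Bayes error. The $k$-NN rule takes a majority vote among the $k=k_n$ training points closest to $X$. Distance ties are broken by auxiliary independent uniform variables $U_1,\dots,U_n$, and voting ties arbitrarily. We denote by $L_n$ the error probability of the rule given the training sample. The rule is \emph{consistent} if $\E L_n\to L^*$, and \emph{universally consistent} if this holds for every law of $(X,Y)$.

\bigskip
\noindent{\it Consistency}

\begin{thm}\label{cons}
Assume that $k\to\infty$ and $k/n\to0$.
\begin{itemize}
\item[(a)] Let $\cT\subset\cE$ be a countable union of tame families, for example $\cT=\cT_{\exp}$. For every distribution of $(X,Y)$ on $\cE\times\{0,1\}$, the $k$-NN rule based on $\Haus$ satisfies
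\[
\limsup_{n\to\infty}\E L_n\le L^*+\Prob(X\notin\cT).
\]
In particular, it is universally consistent on $\cT$.
\item[(b)] The same holds for any countable union of rectifiable tame models in any separable metric space. This includes countable unions of tame families of compact subsets of $\R^m$, with the Hausdorff distance.
\end{itemize}
\end{thm}

Part (b) covers spectra of several variables. It also gives universal consistency on the space of all non-empty compact semialgebraic subsets of $\R^m$, which includes all polygons, polytopes and triangle meshes. One may minimize $d_H$ over rigid motions first, since the resulting distance is definable and no larger.

It applies as well to the Fr\'echet distance between polygonal curves, the Gromov--Hausdorff distance between finite metric spaces, and the bottleneck distance between finite persistence diagrams. For objects of a fixed size, each of these is a semialgebraic and Lipschitz function of finitely many coordinates (for the Fr\'echet distance, see \citealp{ag95}). In all cases, objects at distance zero are identified.

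\bigskip
\noindent{\it Rates of convergence}

\smallskip
Theorem \ref{land} also yields a finite-sample bound. It needs no density for the parameters and no lower bound on the width of the peaks.

\begin{prop}\label{rate}
Let $\cF\subset\cE$ be a uniformly bounded tame family of dimension $p\ge1$. Let $0<\alpha\le1$ with $\alpha<p$, and let $\Lambda>0$. Suppose that $X\in\cF$ almost surely and that $|\eta(f)-\eta(g)|\le\Lambda\Haus(f,g)^\alpha$ on $\cF$. Then, for $1\le k\le n$,
\[
\E L_n-L^*\le k^{-1/2}+C\Lambda\,(k/n)^{\alpha/p},
\]
where $C$ depends only on $\cF$ and $\alpha$. For $k$ of order $n^{2\alpha/(2\alpha+p)}$ this gives the rate $n^{-\alpha/(2\alpha+p)}$, which is minimax over these distributions.
\end{prop}

\section{Comparison with the classical distances}\label{compare}

\subsection{Edges, cusps and a smooth family}

Consider the following two families in $\cE$. The first consists of edges at position $a$, followed by a tail of width $w$:
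\begin{equation}\label{edge}
e_{a,w}(t)=\begin{cases}1,&t\le a,\\[2pt] \dfrac{w}{w+t-a},&t>a,\end{cases}
\qquad a,w\in[0,1].
\end{equation}
The second consists of sharp peaks at position $a$, with height $h$:
\begin{equation}\label{cusp}
c_{a,h}(t)=h-|t-a|^{1/2},\qquad a\in[0,1],\ h\in[1,2].
\end{equation}
Both families are semialgebraic, so the rule based on $\Haus$ is universally consistent on them.

\begin{thm}\label{fail}
Let $(k_n)$ be any sequence of positive integers with $k_n/n\to0$, and let $0<\pi<1$. In each of the following cases there is a distribution of $(X,Y)$ such that
\begin{equation}\label{bad}
\Prob(Y=1)=\pi,\qquad L^*=0,\qquad \limsup_{n\to\infty}\E L_n\ge1-\pi .
\end{equation}
\begin{itemize}
\item[(a)] The distance is $d_q$, for a given $1<q<\infty$, and $X$ lies in the family (\ref{edge}).
\item[(b)] The distance is $d_\infty$ and $X$ lies in the family (\ref{cusp}).
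\item[(c)] The distance is $\Haus$ and $X$ lies in a certain family $\{f_\theta:\theta\in[0,1]\}\subset\cE$ for which $(\theta,t)\mapsto f_\theta(t)$ is $C^\infty$.
\end{itemize}
\end{thm}

On the distributions in (a) and (b), replacing the classical distance by $\Haus$ makes the error tend to zero, provided $k_n\to\infty$. Part (c) shows that the rule is not universally consistent on $(\cE,\Haus)$. It also shows that tameness cannot be replaced by smooth dependence on finitely many parameters.

\begin{remark}\rm
Parts (a) and (b) use the fact that the singularity can move continuously. For data on one fixed grid, $d_q$ and $d_\infty$ are norms on a finite-dimensional space, where universal consistency is classical. We make no negative claim about $d_1$.
\end{remark}

\subsection{A converse to the criterion}

Rectifiability is not necessary for universal consistency on a given model. The metric $|s-t|^{1/2}$ on $[0,1]$ is not rectifiable, yet it has the same nearest neighbors as the usual metric. Such good behavior disappears as soon as one more variable is recorded.

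\begin{thm}\label{iff}
Let $(S,d)$ be a separable tame model in the semialgebraic or the globally subanalytic structure. Give $S\times[0,1]$ the metric $d(x,x')+|h-h'|$. Assume that $k\to\infty$ and $k/n\to0$. Then the $k$-NN rule is universally consistent on $S\times[0,1]$ if and only if $S$ is rectifiable. If $S$ is not rectifiable, then for every $0<\pi<1$ there is a distribution satisfying (\ref{bad}).
\end{thm}

\section{Concluding remarks}\label{conclu}

The visual distance was introduced because it treats displaced peaks as the eye does. Theorems \ref{cons} and \ref{fail} show that it also has a distribution-free guarantee on finitely described spectra, which $d_2$ and $d_\infty$ do not have.

These results have three limitations. First, they give no guarantee for rough trajectories, such as Brownian paths observed in continuous time. Second, the constant in Proposition \ref{rate} depends on the family, and we have not estimated its growth with the number of peaks. Third, the counterexamples are singular distributions that depend on $(k_n)$, and the failure is proved along a subsequence. They do not show that the classical distances do badly on typical data.

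\section*{Appendix}

We use the following facts. For (O1)--(O3) see \citet{vdd98} or \citet{vdm96}. Fact (O4) is the quasi-convex decomposition of \citet{kp06}.

\begin{itemize}
\item[(O1)] A definable set is a finite disjoint union of cells, which can be chosen so that a given definable map is continuous on each. A cell of dimension $p$ is definably homeomorphic to an open subset of $\R^p$. A definable subset of $\R^p$ with empty interior is nowhere dense and has dimension less than $p$. A definable map on an open set is $C^1$ on a dense open definable subset. A definable set fibered over a base of dimension $a$, with fibers of dimension $b$, has dimension $a+b$.
\item[(O2)] A definable function on an interval is $C^1$ and monotone on each of finitely many open intervals, which cover all but finitely many points. Hence it has one-sided limits in $[-\infty,\infty]$. In a definable family the number of these intervals is bounded. The finite members of a definable family of sets have bounded cardinality.
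\item[(O3)] One can definably choose a point in each non-empty member of a definable family, and a representative in each class of a definable equivalence relation.
\item[(O4)] For each $p$ there is a constant $K_p$ such that every definable subset of $\R^p$ has a finite definable partition with this property: any two points $z,z'$ of a piece are joined, within that piece, by an arc of length at most $K_p|z-z'|$.
\end{itemize}

Suppose that at each point of an open set there are positive constants satisfying some definable condition. By (O3) and (O1), they can be chosen continuously on a smaller ball. They are then bounded above and away from zero on a still smaller one. We call this step \emph{shrinking}.

\bigskip
\noindent{\bf Proof of Theorem \ref{land}}

\smallskip
We first prove an auxiliary result.

\begin{lema}\label{null}
Let $d$ be a definable metric on an open set $U\subset\R^p$, with $d(x,y)\le L|x-y|$ locally. Consider the set of $x\in U$ for which some unit vector $u$ satisfies $d(x,x+su)=o(s)$ as $s\downarrow0$. This set has empty interior.
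\end{lema}

\begin{proof}
Otherwise (O3) and (O1) give a $C^1$ field $u(x)$ of such vectors on a ball. Let $\gamma$ be an integral curve of this field. Since $\gamma(t+s)=\gamma(t)+su(\gamma(t))+o(s)$, we have $d(\gamma(t),\gamma(t+s))=o(s)$ as $s\downarrow0$. The continuous function $t\mapsto d(\gamma(0),\gamma(t))$ therefore has zero right derivative, so it vanishes. Then $\gamma$ is constant, contrary to $|\gamma'|=1$.
\end{proof}

We now prove the theorem by induction on the dimension. Single points need no argument, and a map $\lambda$ with fewer than $p$ components can be completed by repeating one. By (O1) we may thus assume that $\Theta=U$ is open in $\R^p$. We may also remove closed nowhere dense definable sets from $U$ finitely many times, as the induction hypothesis takes care of them.

Let $F(\theta,x)$ be the distance from $x\in\R^m$ to $A_\theta$. This function is definable and $1$-Lipschitz in $x$, and
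\begin{equation}\label{supF}
d_H(A_\theta,A_{\theta'})=\sup_{x\in\R^m}|F(\theta,x)-F(\theta',x)|.
\end{equation}

\smallskip
\noindent{\it Step 1: continuity.} Let $W\subset U\times\R^m$ be the open definable set of points near which $F$ is $C^1$. Its complement has dimension less than $p+m$. After a removal, we may therefore assume that the fiber $W_\theta$ is dense in $\R^m$ for every $\theta\in U$. For $x\in W_\theta$ the function $F(\cdot,x)$ is continuous at $\theta$. By density and the Lipschitz property in $x$, the same is true for every $x$.

\smallskip
\noindent{\it Step 2: the gradients are bounded.} Let $(\theta,x)\in W$ and $v\in\R^p$. Suppose that $\psi(\theta')\in A_{\theta'}$ is a selection, defined at least for $\theta'=\theta+sv$ with $|s|$ small, and that $\psi(\theta)$ is a nearest point to $x$ in $A_\theta$. Then
\[
F(\theta+sv,x)-F(\theta,x)\le|\psi(\theta+sv)-\psi(\theta)|
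\]
for both signs of $s$. If $\psi$ has a derivative $D\psi(\theta)v$ along this line, it follows that
\begin{equation}\label{key}
|\nabla_\theta F(\theta,x)\cdot v|\le|D\psi(\theta)v|.
\end{equation}

Put $G_\theta=\{\nabla_\theta F(\theta,x):x\in W_\theta\}\subset\R^p$. We claim that $G_\theta$ is bounded for $\theta$ outside a nowhere dense set. If not, there are an index $j$ and a ball on which $\sup_{x\in W_\theta}|\partial_{\theta_j}F(\theta,x)|=\infty$. By shrinking, we may assume that the sets $A_\theta$ are uniformly bounded on this ball. Take a segment $I$ in the ball parallel to the $j$-th axis.

For $\theta\in I$ and $b>0$, definably choose $x(\theta,b)\in W_\theta$ at which $|\partial_{\theta_j}F|>b$, and a nearest point $\psi(\theta,b)\in A_\theta$ to it. By (\ref{key}), the curve $\psi(\cdot,b)$ has speed greater than $b$ at all but finitely many points of $I$. On the other hand, its coordinates are bounded, and by (O2) they have a bounded number of monotone pieces, uniformly in $b$. So the integral of its speed is bounded uniformly in $b$, a contradiction. After a removal, every $G_\theta$ is bounded.

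\smallskip
\noindent{\it Step 3: the landmarks.} Let $r$ be the dimension of the span of $G_\theta$. Choose $r$ elements of $G_\theta$ whose parallelepiped has at least half the supremal $r$-dimensional volume. By Cramer's rule, every element of $G_\theta$ is a combination of them with coefficients in $[-2,2]$. By (O3) there are thus definable points $x_1(\theta),\dots,x_p(\theta)\in W_\theta$ such that every element of $G_\theta$ is a combination of the vectors $\nabla_\theta F(\theta,x_i(\theta))$ with coefficients in $[-2,2]$.

Let $\psi_i(\theta)\in A_\theta$ be a definable choice of nearest point to $x_i(\theta)$. After a removal the $\psi_i$ are $C^1$, and (\ref{key}) gives
\begin{equation}\label{dom}
|g\cdot v|\le2\sum_{i=1}^p|D\psi_i(\theta)v|\qquad(\theta\in U,\ g\in G_\theta,\ v\in\R^p).
\end{equation}

Let the segment $[\theta,\theta+v]$ lie in $U$. The set $\{(s,x)\in[0,1]\times\R^m:(\theta+sv,x)\notin W\}$ has dimension at most $m$, because its fiber over each $s$ has dimension less than $m$. So its fiber over $x$ is finite for a dense set of $x$. For such $x$, the function $s\mapsto F(\theta+sv,x)$ is continuous by Step 1, and (\ref{dom}) bounds its derivative off a finite set. Integrating and using (\ref{supF}), we obtain
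\begin{equation}\label{inf}
d_H(A_\theta,A_{\theta+v})\le2\sum_{i=1}^p\int_0^1|D\psi_i(\theta+sv)v|\,ds
=2\sum_{i=1}^p|D\psi_i(\theta)v|+o(|v|).
\end{equation}

\smallskip
\noindent{\it Step 4: reduction to $p$ coordinates.} Let $\Psi=(\psi_1,\dots,\psi_p):U\to\R^{pm}$. By (\ref{inf}) and Lemma \ref{null}, the matrix $D\Psi$ has rank $p$ after a further removal. Partition $U$ according to which $p\times p$ minor of $D\Psi$ is largest in absolute value, and keep the interiors of the parts.

On one such open part $V$, let $\lambda$ consist of the corresponding $p$ components of $\Psi$. Then $\lambda$ is a local diffeomorphism. By Cramer's rule, each row of $D\Psi$ is a combination of the rows of $D\lambda$ with coefficients in $[-1,1]$. Hence $|D\psi_i\,v|\le\sqrt{pm}\,|D\lambda\,v|$, and (\ref{inf}) yields
\begin{equation}\label{pointlip}
\limsup_{\theta'\to\theta}\frac{d_H(A_\theta,A_{\theta'})}{|\lambda(\theta)-\lambda(\theta')|}\le C_0:=2p\sqrt{pm}\qquad(\theta\in V).
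\end{equation}

The fibers of $\lambda$ are discrete and definable, so they are finite and of bounded size. Ordering each fiber lexicographically splits $V$ into finitely many definable sets on which $\lambda$ is one-to-one. By (O1) and (O4), the image of each of these splits into finitely many pieces on which the inverse $\sigma$ is continuous and the property in (O4) holds. On such a piece, (\ref{pointlip}) shows that $z\mapsto A_{\sigma(z)}$ has pointwise Lipschitz constant at most $C_0$ everywhere. It is therefore $C_0$-Lipschitz with respect to arc length, and so $C_0K_p$-Lipschitz. This proves the inequality in the theorem.

Finally, a definable curve $\gamma$ has a compact subinterval on which it stays in one piece and $\lambda\circ\gamma$ is $C^1$. This gives rectifiability. If the $A_\theta$ are uniformly bounded, so are the maps $\lambda$. The family is then a finite union of Lipschitz images of bounded subsets of $\R^p$, which gives the covering bound. \qed

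\bigskip
\noindent{\bf Proof of Theorem \ref{diff}}

\smallskip
By a \emph{chart} of dimension $p$ we mean a subset $P\subset M$, identified with a closed Euclidean ball of $\R^p$, such that for some constants $0<c\le L$, all $x,y\in P$ and all $s\in[0,1]$,
\begin{gather}
c|x-y|\le d(x,y)\le L|x-y|,\label{c1}\\
d\big(y,\,x+s(y-x)\big)\le d(y,x)-\tfrac c2\,s\,|y-x|.\label{c2}
\end{gather}
A single point is a chart of dimension $0$. Charts are compact.

\begin{lema}\label{chart}
A rectifiable tame model of dimension $p$ is a countable union of charts, at least one of which has dimension $p$.
\end{lema}

\begin{proof}
By (O1) and induction on $p$, we may assume that the model is an open set $U\subset\R^p$, $p\ge1$, with a definable metric $d$. The set of centers of closed balls in $U$ that are charts is open and definable, and it is a countable union of charts. It suffices to show that it is dense, for then its complement has smaller dimension. So we fix an open ball in $U$ and find a chart inside it.

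\smallskip
\noindent{\it The upper bound.} For each of the $2p$ signed coordinate vectors $e$, let
\[
\ell_e(x)=\lim_{s\downarrow0}\frac{d(x,x+se)}{s}\in[0,\infty].
\]
By rectifiability, the definable set $\{\ell_e=\infty\}$ contains no segment parallel to $e$. So it is nowhere dense. By shrinking, we find an open cube on which every $\ell_e$ is bounded by a constant $L_0$. Within the cube, $s\mapsto d(x,x+se)$ is continuous and has upper right derivative at most $L_0$. Hence $d(x,x+se)\le L_0s$. Changing one coordinate at a time gives the upper bound in (\ref{c1}), with $L=L_0\sqrt p$.

\smallskip
\noindent{\it The lower bound.} Suppose that $\liminf_{y\to x}d(x,y)/|x-y|=0$ at a point $x$ of the cube. By compactness of the sphere and the upper bound, there is a unit vector $u$ with $\liminf_{s\downarrow0}d(x,x+su)/s=0$. By (O2) this is a limit. Lemma \ref{null} shows that such points form a nowhere dense set. At any other point $x$ there is $\kappa>0$ such that $d(x,y)\ge\kappa|x-y|$ whenever $|x-y|\le\kappa$. By shrinking, (\ref{c1}) holds on some open ball $V$.

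\smallskip
\noindent{\it The radial inequality.} Fix $y\in V$ and put $g(v)=d(y,y+v)$ for small $v$. This function is definable and $L$-Lipschitz. So its one-sided directional derivatives $g'(v;u)$ exist, and they are $L$-Lipschitz in $u$. We claim that there is $\tau(y)>0$ such that
\begin{equation}\label{rad}
g'(v;v/|v|)\ge c/2\qquad\text{for }0<|v|<\tau(y).
\end{equation}
Otherwise the definable set of values $|v|$ at which the inequality fails accumulates at $0$, so it contains an interval $(0,t_0)$. By (O3) there is a definable curve $v(t)$ with $|v(t)|=t$ along which it fails. For small $t$, both $v$ and $g\circ v$ are $C^1$, and their derivatives have limits at $0$ by (O2). L'H\^opital's rule gives
\[
v'(t)-\frac{v(t)}t\to0,\qquad \lim_{t\downarrow0}(g\circ v)'(t)=\lim_{t\downarrow0}\frac{g(v(t))}t\ge c .
\]
Since $g$ is Lipschitz, $(g\circ v)'(t)=g'(v(t);v'(t))$. Therefore
\[
g'\big(v(t);v(t)/t\big)\ge(g\circ v)'(t)-L\,|v'(t)-v(t)/t|>c/2
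\]
for small $t$. This contradiction proves (\ref{rad}).

By shrinking, there is a closed ball $P\subset V$ whose diameter is less than $\tau(y)$ for all $y\in P$. Integrating (\ref{rad}) along the ray from $(1-s)(x-y)$ to $x-y$ gives (\ref{c2}).
\end{proof}

\begin{lema}\label{stars}
Let $P\subset M$ be a chart of dimension $p$. A star with leaves in $P$ and hub anywhere in $M$ has at most $2(1+8L/c)^p$ leaves.
\end{lema}

\begin{proof}
Let $z$ be the hub, let $x_0$ be a leaf closest to it, and put $\delta=d(x_0,z)$. For each leaf $x_i$ put $r_i=|x_i-x_0|$.

Any two leaves are at distance greater than $\delta$, hence at Euclidean distance greater than $\delta/L$. By comparing volumes, at most $(1+8L/c)^p$ leaves satisfy $r_i\le4\delta/c$. (If $\delta=0$, only $x_0$ does.)

For the other leaves put $u_i=(x_i-x_0)/r_i$. Suppose that two of them satisfy $r_i\le r_j$ and $|u_i-u_j|\le c/(4L)$. The point $x'=x_0+r_iu_j$ lies on the segment $[x_0,x_j]$. By (\ref{c2}) and (\ref{c1}),
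\begin{align*}
d(x_j,x_i)&\le d(x_j,x')+Lr_i|u_i-u_j|\le d(x_j,x_0)-\tfrac c2r_i+\tfrac c4r_i\\
&\le d(x_j,z)+\delta-\tfrac c4r_i<d(x_j,z).
\end{align*}
This contradicts the definition of a star. So the unit vectors $u_i$ are $c/(4L)$-separated, and there are at most $(1+8L/c)^p$ of them.
\end{proof}

We now prove Theorem \ref{diff}. By Lemma \ref{chart}, $T$ is $\sigma$-compact, and it is enough to prove (\ref{bes}) on one chart $P$. Let $N$ be the bound in Lemma \ref{stars}. For an integrable $h\ge0$ and $a>0$, let $E$ be the set of $x\in P$ such that, for some $r>0$,
\begin{equation}\label{wit}
\int_{\mathring B(x,r)}h\,d\mu>a\,\mu(\mathring B(x,r)).
\end{equation}
If (\ref{wit}) holds, it remains true when the ball on the left is replaced by $\mathring B(x,r')$, for some $r'<r$. Then (\ref{wit}) holds with radius $(r+r')/2$ at every center within $(r-r')/2$ of $x$. So $E$ is relatively open in $P$. Moreover, on any compact $K\subset E$ we can choose radii $r(x)$ satisfying (\ref{wit}) and taking only finitely many values.

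Select $x_1,x_2,\dots$ in $K$ successively. At each step take a point with the largest radius among those not covered by the previous balls $\mathring B(x_i,r(x_i))$. Then $d(x_i,x_j)\ge\max\{r(x_i),r(x_j)\}$ for $i\ne j$. By compactness the process stops, and the selected balls cover $K$. The centers of those balls that contain a given point $z$ form a star with hub $z$, so there are at most $N$ of them. Summing (\ref{wit}) gives $a\mu(K)\le N\int h\,d\mu$, and hence
\begin{equation}\label{max}
\mu(E)\le\frac Na\int h\,d\mu .
\end{equation}
If the inequality in (\ref{wit}) holds for a closed ball, it holds for a slightly larger open one. So (\ref{max}) also controls averages over closed balls.

Now let $h\in L^1(\mu)$, and write $h=\varphi+h_1$ with $\varphi$ bounded and continuous. At a point $x$ of the support of $\mu$, the upper limit of the averages in (\ref{bes}) is at most $|h_1(x)|$ plus the supremum of the averages of $|h_1|$ over balls centered at $x$. By (\ref{max}) and Markov's inequality, this exceeds $2a$ only on a subset of $P$ of measure at most $(N+1)\|h_1\|_1/a$. Since $\|h_1\|_1$ can be made arbitrarily small, (\ref{bes}) follows. \qed

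\bigskip
\noindent{\bf Proof of Theorem \ref{cons}}

\smallskip
By Theorem \ref{land} it suffices to prove (b), for a set $T$ as in Theorem \ref{diff}. We follow the argument of \citet{cg06} and \citet{cd14}, pointwise. Let $\eta_n(x)$ be the average label of the $k$ neighbors of $x$. The usual plug-in inequality gives
\begin{equation}\label{plug}
\E L_n-L^*\le\int\min\big\{1,\ 2\,\E|\eta_n(x)-\eta(x)|\big\}\,d\mu(x).
\end{equation}

Fix a point $x$ in the support of $\mu$ at which (\ref{bes}) holds for $h=\eta$. Let $\Delta(r)$ be the supremum of the averages of $|\eta-\eta(x)|$ over the balls $B(x,\delta)$, $0\le\delta\le r$, that have positive measure. Then $\Delta\le1$ and $\Delta(r)\to0$ as $r\to0$.

Order the pairs $(d(x,X_i),U_i)$ lexicographically, and let $(R,U)$ be the $(k+1)$-th. Given $(R,U)$, the $k$ neighbors, taken in random order, are iid with law proportional to
\[
(1-U)\,\mu|_{\mathring B(x,R)}+U\,\mu|_{B(x,R)} .
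\]
Under this law the mean of $|\eta-\eta(x)|$ is at most $\Delta(R)$. Given the $X_i$ and $U_i$, the labels are independent, with variance at most $1/4$. Hence
\[
\E|\eta_n(x)-\eta(x)|\le\frac1{2\sqrt k}+\E\Delta(R).
\]
Since $x$ is in the support and $k/n\to0$, we have $R\to0$ in probability. So the integrand in (\ref{plug}) tends to $0$ at $\mu$-almost every point of $T$. It is at most $1$ everywhere, and the result follows by dominated convergence. \qed

\bigskip
\noindent{\bf Proof of Proposition \ref{rate}}

\smallskip
We use the covering argument of \citet{kul95}. By Theorem \ref{land}, for $0<\eps\le\operatorname{diam}\cF$ the family $\cF$ can be partitioned into at most $C_1\eps^{-p}$ Borel sets of diameter at most $\eps$. Let $R$ be the distance from $X$ to its $k$-th neighbor. If $R>\eps$, the cell containing $X$ contains at most $k$ of the points $X,X_1,\dots,X_n$. By exchangeability, $\Prob(R>\eps)\le C_1\eps^{-p}k/n$. Since $\alpha<p$,
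\[
\E R^\alpha\le\int_0^\infty\alpha\eps^{\alpha-1}\min\{1,C_1\eps^{-p}k/n\}\,d\eps\le C_2(k/n)^{\alpha/p}.
\]
The upper bound now follows from (\ref{plug}) and $\E|\eta_n(X)-\eta(X)|\le1/(2\sqrt k)+\Lambda\E R^\alpha$.

By Lemma \ref{chart}, $\cF$ contains a chart of dimension $p$. By (\ref{c1}), a regression function on this Euclidean ball that is $\alpha$-H\"older with constant $\Lambda c^\alpha$ is $\alpha$-H\"older for $\Haus$ with constant $\Lambda$. It extends to $\cF$ with the same constant and values in $[0,1]$. The Euclidean minimax lower bound, of order $n^{-\alpha/(2\alpha+p)}$, therefore applies; see \citet{at07}, with margin exponent zero. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{fail}}

\smallskip
We need two lemmas. The first turns large stars into a bad distribution.

\begin{lema}\label{baire}
Let $M$ be a separable metric space and $K\subset M$ a non-empty compact set. Suppose that for all $x\in K$, $\tau>0$ and $N$ there is a star with $N$ leaves in $K\cap B(x,\tau)$ and hub in $M$. If $k_n/n\to0$ and $0<\pi<1$, then some distribution on $M\times\{0,1\}$ satisfies (\ref{bad}).
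\end{lema}

\begin{proof}
Let $Z=\{z_1,z_2,\dots\}$ be dense in $M$. Consider the pairs $(\nu,\omega)$, where $\nu$ is a probability on $K$ and $\omega$ is a probability on $Z$. With the weak topology for $\nu$ and the total variation distance for $\omega$, they form a completely metrizable space. To each pair associate the law
\[
Q=(1-\pi)\,\nu\otimes\delta_0+\pi\,\omega\otimes\delta_1 .
\]

Let $O_n$ be the event that $Y=0$ and that at least $k_n$ training points with label $1$ are strictly closer to $X$ than every training point with label $0$. On $O_n$ the rule errs. The set $O_n$ is open, so $Q^{n+1}(O_n)$ is lower semicontinuous in $(\nu,\omega)$. Consequently, for each $j\ge1$, the following conditions define an open set $\mathcal G_j$ of pairs:
\[
Q^{n+1}(O_n)>1-\pi-1/j\ \text{ for some }n\ge j,\qquad \nu(\{z_i\})<1/j\ \text{ for all }i\le j .
\]

We show that $\mathcal G_j$ is dense. It suffices to approximate a pair with $\nu=\sum_{a=1}^A\nu_a\delta_{y_a}$. Take $\tau\in(0,1)$ so small that the points $y_a$ are at mutual distances greater than $4\tau$. Choose $n\ge j$ such that a binomial variable with parameters $n$ and $\pi\tau/A$ is less than $k_n$ with probability below $1/(2j)$. Then choose $N>2jn$.

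For each $a$ take a star with $N$ leaves in $K\cap B(y_a,\tau)$. Its defining inequalities are strict, so we may take its hub $\zeta_a$ in $Z$. Let $\nu'$ spread each mass $\nu_a$ evenly over the leaves of the $a$-th star, and let
\[
\omega'=(1-\tau)\,\omega+\frac\tau A\sum_{a=1}^A\delta_{\zeta_a}.
\]
A leaf of the $a$-th star is strictly closer to $\zeta_a$ than to the other leaves of that star. In particular it is within $2\tau$ of $\zeta_a$, while the leaves of the other stars are farther than $2\tau$ from it.

Under the new law, given that $Y=0$ and that $X$ is a given leaf of the $a$-th star, $O_n$ can fail in only two ways. Either some training pair equals $(X,0)$, which has probability at most $n/N<1/(2j)$. Or fewer than $k_n$ training pairs equal $(\zeta_a,1)$, which has probability below $1/(2j)$. The atoms of $\nu'$ have mass at most $1/N<1/j$. Thus $(\nu',\omega')\in\mathcal G_j$, and this pair tends to $(\nu,\omega)$ as $\tau\to0$.

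By Baire's theorem some pair lies in every $\mathcal G_j$. For that pair, $\limsup\E L_n\ge1-\pi$ and $\nu(Z)=0$. So $Y$ is almost surely the indicator of $X\in Z$, and $L^*=0$.
\end{proof}

\begin{lema}\label{snow}
Let $0<\beta<1$ and $c,C>0$. Let $\rho$ be a metric on a non-degenerate compact interval $I$ such that, for $s\le s'<t$ in $I$,
\begin{equation}\label{sn}
c(t-s)^\beta\le\rho(s,t)\le C(t-s)^\beta,\qquad
\rho(s,t)-\rho(s',t)\le C(s'-s)(t-s')^{\beta-1}.
\end{equation}
Give $I\times[0,1]$ the metric $d=\rho(a,a')+|h-h'|$. Then every non-empty open subset contains stars with arbitrarily many leaves.
\end{lema}

\begin{proof}
Choose $0<s_1<\dots<s_N$ recursively, each so large that for $i<j$
\[
Cs_i(s_j-s_i)^{\beta-1}<4^{-i}/2,\qquad c(s_j-s_i)^\beta>Cs_i^\beta+1 .
\]
Let $z=(a,h)$ be a point of the open set lying in the interior of the rectangle. Put $x_j=(a+ws_j,\ h+w^\beta4^{-j})$, with $w>0$ so small that all these points lie in the open set. For $i<j$, (\ref{sn}) gives
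\begin{align*}
d(x_i,x_j)-d(x_j,z)&\ge w^\beta\big(4^{-i}-2\cdot4^{-j}-Cs_i(s_j-s_i)^{\beta-1}\big)>0,\\
d(x_i,x_j)-d(x_i,z)&\ge w^\beta\big(c(s_j-s_i)^\beta-Cs_i^\beta-4^{-j}\big)>0 .
\end{align*}
So $x_1,\dots,x_N$ are the leaves of a star with hub $z$.
\end{proof}

We now check the hypothesis of Lemma \ref{baire} in each case of the theorem.

\smallskip
(a) Let $M$ be the family (\ref{edge}) and let $K=\{e_{a,0}:a\in[0,1]\}$. Since $d_q(e_{a,0},e_{a',0})^q=|a-a'|$, the set $K$ is compact. Put $s_0=0$ and choose $s_1,\dots,s_N$ recursively so that
\[
s_j\ge2s_{j-1},\qquad \log(1+s_j)>s_{j-1}+\frac1{q-1}.
\]
For $a<1$ and small $w>0$, take the hub $z=e_{a,w}$ and the leaves $x_j=e_{a+ws_j,0}$. With the substitution $t=a+wu$,
\begin{align*}
d_q(x_j,z)^q&\le w\int_0^{s_j}\Big(1-\frac1{1+u}\Big)^qdu+w\int_{s_j}^\infty\frac{du}{(1+u)^q}\\
&\le w\Big(s_j-\log(1+s_j)+\frac1{q-1}\Big)<w(s_j-s_{j-1}).
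\end{align*}
On the other hand, $d_q(x_j,x_i)^q=w|s_j-s_i|\ge w(s_j-s_{j-1})$ for $i\ne j$. So this is a star. Its leaves tend to $e_{a,0}$ as $w\to0$, and these limits are dense in $K$.

\smallskip
(b) The function $|t-a|^{1/2}-|t-a'|^{1/2}$ has extreme values $\pm|a-a'|^{1/2}$, attained at $t=a'$ and $t=a$. Hence
\[
d_\infty(c_{a,h},c_{a',h'})=|a-a'|^{1/2}+|h-h'| .
\]
Lemma \ref{snow} applies with $\beta=1/2$, and we take $K=M$ to be the whole family.

The laws obtained in (a) and (b) are also Borel laws for $\Haus$. Indeed, they are carried by $K$ and a countable set, and the inclusion of $K$ in $(\cE,\Haus)$ is continuous.

\smallskip
(c) For $i\ge1$, let $b_i$ be a $C^\infty$ function with values in $[0,1]$ and support in $(2^{-i},2^{-i+1})$, such that $b_i(t_i)=1$ at some point $t_i$. Let $r_i>0$ be the distance from $t_i$ to the complement of that interval. Let $\chi:\R\to[0,2]$ be a $C^\infty$ function of period $1$ that equals $0$, $1$ and $2$ on $[0.1,0.2]$, $[0.4,0.5]$ and $[0.7,0.8]$, respectively. Define
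\[
f_\theta(t)=\sum_{i\ge1}\delta_i\,\chi(10^{i-1}\theta)\,b_i(t).
\]
Here $0<\delta_i\le r_i/2$. We take $\delta_i$ constant on each block of indices $l^2\le i<(l+1)^2$, and so small that the $i$-th term has all its derivatives of order at most $i$ bounded by $2^{-i}$. The sum is then $C^\infty$ in $(\theta,t)$.

Taking $\theta$ with decimal digits in $\{1,4,7\}$, we see that the family contains the set $K$ of all functions $g_v=\sum_i\delta_iv_ib_i$ with $v_i\in\{0,1,2\}$. We have
\[
\Haus(g_v,g_{v'})=\sup_i\delta_i|v_i-v_i'| .
\]
The upper bound follows from $\Haus\le d_\infty$. For the lower bound, if $v_i>v_i'$, the point $(t_i,\delta_iv_i)$ is at distance at least $\min\{r_i,\delta_i(v_i-v_i')\}=\delta_i(v_i-v_i')$ from the hypograph of $g_{v'}$. In particular, $K$ is compact.

Given $v$, change only its entries in the $l$-th block, on which $\delta_i=\delta$, say. Setting them all equal to $1$ gives a hub. Setting them equal to $0$ or $2$ in all possible ways gives $2^{2l+1}$ leaves. These are at distance $\delta$ from the hub and $2\delta$ from each other. They lie within $2\delta$ of $g_v$, and $\delta\to0$ as $l\to\infty$. \qed

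\bigskip
\noindent{\bf Proof of Theorem \ref{iff}}

\smallskip
If $S$ is rectifiable, so is the tame model $S\times[0,1]$, and Theorem \ref{cons}(b) applies.

Suppose that $S$ is not rectifiable. Let $\gamma$ be a definable curve in $S$ that is Lipschitz on no subinterval. Since it is constant on no subinterval, by (O2) we may restrict it to an interval on which it is one-to-one. Put $\rho(s,t)=d(\gamma(s),\gamma(t))$.

In the two structures considered, definable functions of one variable have Puiseux expansions. So for each $t$ there are a rational $\beta(t)$ and a number $c(t)>0$ such that
\[
\rho(t-u,t)\sim c(t)\,u^{\beta(t)}\qquad(u\downarrow0).
\]
For each rational $\beta$ the set $\{t:\beta(t)=\beta\}$ is definable. One of these countably many sets is infinite, so it contains an interval. By shrinking, the first pair of inequalities in (\ref{sn}) holds on a subinterval, with this exponent $\beta$. If $\beta\ge1$, then $\gamma$ is Lipschitz there. If $\beta\le0$, its image is an uncountable uniformly separated set, contrary to separability. So $0<\beta<1$.

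By (O2) and L'H\^opital's rule, for each $t$ in this interval the function $u\mapsto\rho(t-u,t)$ is $C^1$ for small $u>0$, with derivative asymptotic to $\beta c(t)u^{\beta-1}$. Shrinking again, we find a compact interval $I$ and a constant $C$ such that this function is $C^1$, with derivative at most $Cu^{\beta-1}$, whenever $t-u<t$ both lie in $I$. Integrating from $t-s'$ to $t-s$ gives the last inequality in (\ref{sn}). Lemmas \ref{snow} and \ref{baire}, applied to $K=\gamma(I)\times[0,1]$, now give a distribution satisfying (\ref{bad}). \qed

\end{document}
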